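# Dimension-free diffusion sampling requires an approximate Gaussian mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

The DDPM sampler is known to converge at a dimension-free rate when its target is close to a mixture of isotropic Gaussians. This paper proves a converse, which also covers samplers that learn a state-dependent noise covariance (scalar, diagonal or full). Suppose that a $T$-step sampler, with noise calibrated to Gaussians of condition number at most $\kappa$, follows the true reverse trajectory within constant KL divergence. We show that, after a change of $\varepsilon$ in total variation, the target lies within KL divergence $O(\kappa^2T^3/\varepsilon)$ of a $K$-component Gaussian mixture with $\log K=O(\kappa^2T^3/\varepsilon^2)$. The component covariances may differ, and have the same structure as the sampler's noise. Neither bound involves the dimension, and the target only needs a finite second moment. In the other direction, a target within KL divergence $b$ of such a mixture is sampled with KL error $\widetilde O((\log K+b)/T)$. Up to polynomial factors, approximate Gaussian mixtures are therefore the only source of dimension-free trajectory accuracy for these samplers.

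## 1 Introduction

Diffusion models turn noise into data through a sequence of Gaussian denoising steps (Ho et al., 2020). General guarantees require a number of steps that grows linearly with the dimension $d$ (Benton et al., 2024), and much recent work looks for structure in the data that removes this dependence. That work gives sufficient conditions. We ask which structure is necessary.

### 1.1 Diffusion models and the variational gap

A Denoising Diffusion Probabilistic Model (DDPM) is a Markov chain with Gaussian transitions, fitted to the time reversal of a noising process. Its transition means come from score estimates. Its covariances are either fixed or predicted from the current state (Nichol and Dhariwal, 2021; Bao et al., 2022).

We measure the fit by the KL divergence between the true and generated trajectories, which we call the *variational gap*. It equals the variational training objective minus the entropy of the target. It bounds the KL error of the output, and it is the quantity controlled by analyses based on Girsanov's theorem or the chain rule.

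### 1.2 From Gaussian mixtures to fast sampling, and back

Li, Cai and Wei (2025) proved that DDPM reaches total variation (TV) error $\varepsilon$ in $\widetilde O(1/\varepsilon)$ steps when the target is sufficiently close to an isotropic Gaussian mixture model (GMM). They proposed mixture structure as an explanation of fast sampling, and asked about components with arbitrary well-conditioned covariances. Their proposal leads to a further question:

> *If a diffusion sampler is accurate in a dimension-free number of steps, must its target be close to a GMM?*

**Overview of the contributions.** We answer this affirmatively for the variational gap. We use a mixture complexity $\mathcal C(p)$, which is at most $\log K+\mathsf{KL}(p\|q)$ for every $K$-component GMM $q$ with covariances in a chosen class.

- **Necessity.** If one $T$-step sampler has gap $O(1)$, its target is $\varepsilon$-close in TV to a law of complexity $O(\kappa^2T^3/\varepsilon)$ (Theorem 1). For two samplers on interlaced schedules, the bound is linear in their errors, which may be measured in KL or TV (Theorem 2).
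- **Sufficiency.** A sampler with learned covariances attains gap $\widetilde O(\mathcal C/T)$, with no separation condition and no factor of $d$ or $\kappa$ (Theorem 3).
- **Conditioning.** A polynomial dependence on $\kappa$ in Theorem 1 is unavoidable (Proposition 1).

### 1.3 Other related works

**Upper bounds from structure.** Aghapour and Bayraktar (2026) bound the error for isotropic mixtures by the latent entropy and by rate-distortion quantities. Wainwright (2026) develops bounds through a denoising growth complexity. Iguchi and Fearnhead (2026) prove intrinsic-dimension bounds for clustered anisotropic mixtures. The high-accuracy algorithms of Chen et al. (2026) and Gatmiry et al. (2026) use rejection sampling and collocation, and lie outside the family studied here.

**Lower bounds.** Li and Yan (2024) and Jiao et al. (2025) prove DDPM lower bounds on particular Gaussian targets. Xun and Price (2026) prove a worst-case query lower bound. These results exhibit hard targets, whereas we describe all the easy ones.

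**Decompositions of measures.** Eldan, Lehec and Shenfeld (2020) relate the Gaussian log-Sobolev deficit to mixtures of translates of the standard Gaussian. Austin (2020) decomposes measures of small dual total correlation into near-product measures. Decomposing a measure by conditioning on noisy observations is an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022), and we use it below.

### 1.4 Notation

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Mutual information is $\mathsf I$, and Shannon entropy is $\mathsf{Ent}$. The letter $C$ and the relations $\lesssim,\asymp$ involve only absolute constants. We also use
$$\psi(s)=\sqrt{1+s^2}-1\asymp\min\{s,s^2\},\qquad s\ge0.$$
This function is increasing and convex, and $s\mapsto\psi(\sqrt s)$ is concave. It satisfies $\psi(cs)\le c^2\psi(s)$ for $c\ge1$, and $\psi(s+s')\le2\psi(s)+2\psi(s')$.

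## 2 Preliminaries for diffusion models

Given $X_0\in\mathbb R^d$ and independent standard Gaussian vectors $W_t$, the forward process is
$$X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,W_t,\qquad t=1,\dots,T.$$
Write $\bar\alpha_t=\prod_{i\le t}\alpha_i$ and $s_t^\star=\nabla\log p_{X_t}$. We take $\alpha_t\in(0,1)$ for $t\ge2$, and $\alpha_1\in(0,1]$. The sampler aims at $X_1$, so $\alpha_1=1$ means no early stopping.

**Covariance classes.** Let $\mathcal V$ be a linear space of symmetric matrices that contains $I$ and is closed under squaring. The scalar, diagonal, block-diagonal and arbitrary symmetric matrices are examples. By polarization, $\mathcal V$ is closed under $(A,B)\mapsto AB+BA$. Hence it is closed under $(A,B)\mapsto ABA$ and under applying a function to eigenvalues. For $\kappa\ge1$, put
$$\mathcal S=\{\Sigma\in\mathcal V:I\preceq\Sigma\preceq\kappa I\}.$$

**The sampling procedure.** An *$\mathcal S$-sampler* draws $Y_T\sim\mathcal N(0,I)$ and, for $t=T,\dots,2$, sets
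$$Y_{t-1}=\frac{Y_t+(1-\alpha_t)s_t(Y_t)}{\sqrt{\alpha_t}}+\sqrt{1-\alpha_t}\Big(I+\frac{1-\alpha_t}{\alpha_t}H_t(Y_t)\Big)^{1/2}Z_t.\tag{1}$$
The $Z_t$ are independent standard Gaussian vectors. The maps $s_t:\mathbb R^d\to\mathbb R^d$ and $H_t:\mathbb R^d\to\mathcal V$ are arbitrary measurable functions, subject to
$$0\preceq H_t\preceq\eta_tI,\qquad \eta_t=\frac{\bar\alpha_t(\kappa-1)}{1+\bar\alpha_t(\kappa-1)}.$$
This is exactly the range needed to reproduce the reverse transitions of all $\mathcal N(\mu,\Sigma)$ with $\Sigma\in\mathcal S$. For $\kappa=1$, (1) is the sampler of Li, Cai and Wei. The variational gap is
$$\mathcal G=\mathsf{KL}\big(p_{X_1,\dots,X_T}\,\|\,p_{Y_1,\dots,Y_T}\big).$$

## 3 Main results

Throughout, $\mathbb E|X_0|^2<\infty$, $T\ge2$ and $\bar\alpha_T\le1/2$. The converse needs one condition on the schedule.

**Assumption 1.** For $t=2,\dots,T$,
$$\frac{1-\bar\alpha_t}{T}\le\frac{1-\alpha_t}{\alpha_t}\le\frac12.$$

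The schedule of Li, Cai and Wei satisfies this for large $T$. The assumption also permits $\bar\alpha_T$ to be exponentially small in $T$.

Define the *mixture complexity* of a law $p$ by
$$\mathcal C(p)=\inf\Big\{\mathsf I(X;U)+\mathbb E\,\mathsf{KL}\big(p_{X|U}\,\|\,\mathcal N(\mu_U,\Sigma_U)\big)\Big\}.\tag{2}$$
The infimum is over latent variables $U$ coupled with $X\sim p$, and measurable choices $\mu_U\in\mathbb R^d$, $\Sigma_U\in\mathcal S$. Replacing $U$ by $(\mu_U,\Sigma_U)$ increases neither term.

If $q$ is a $K$-component GMM with covariances in $\mathcal S$, draw $U$ from the posterior of its label given $X$. The chain rule then gives
$$\mathcal C(p)\le\log K+\mathsf{KL}(p\|q).\tag{3}$$

**Accurate sampling forces mixture structure.**

**Theorem 1.** *Under Assumption 1, suppose that some $\mathcal S$-sampler has variational gap $\mathcal G$. For every $\varepsilon\in(0,1/2]$, there is a law $\tilde p$ with $\mathsf{TV}(p_{X_1},\tilde p)\le\varepsilon$ and*
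$$\mathcal C(\tilde p)\lesssim\kappa^2T^3\Big(\mathcal G+\frac{\mathcal G^2}{\varepsilon}\Big).$$

**Corollary 1.** *If moreover $\mathcal G\le1$, there are a law $p'$ and a $K$-component GMM $q$ with covariances in $\mathcal S$ such that*
$$\mathsf{TV}(p_{X_1},p')\le2\varepsilon,\qquad \mathsf{KL}(p'\|q)\lesssim\frac{\kappa^2T^3}{\varepsilon},\qquad \log K\lesssim\frac{\kappa^2T^3}{\varepsilon^2}.$$

Here "close in KL" means bounded independently of $d$. The divergence need not be small, because Theorem 3 shows that a bounded divergence does not prevent accurate sampling.

For the next result, consider two $\mathcal S$-samplers. One visits the levels $\bar\alpha_t$ with $t$ odd. The other visits those with $t$ even, followed by $\bar\alpha_1$. Each is compared with the forward process at its own levels.

**Theorem 2.** *Suppose that the full schedule satisfies Assumption 1.*

*(a) If the two samplers have gaps $\mathcal G'$ and $\mathcal G''$, then $\mathcal C(p_{X_1})\lesssim\kappa^2T^3(\mathcal G'+\mathcal G'')$.*

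*(b) If both have trajectory TV error at most $\varepsilon\le1/4$, then some $\tilde p$ satisfies $\mathsf{TV}(p_{X_1},\tilde p)\le2\varepsilon$ and $\mathcal C(\tilde p)\lesssim\kappa^2T^3\varepsilon$.*

**Mixture structure gives accurate sampling.** Define $H_t^\star(x)$ by projecting $I+\nabla s_t^\star(x)$ orthogonally onto $\mathcal V$ and clipping its eigenvalues to $[0,\eta_t]$. Let $\ell_t=\log\frac{\bar\alpha_t}{1-\bar\alpha_t}$.

**Theorem 3.** *Suppose that $|\ell_t|\le L$ and $\ell_{t-1}-\ell_t\le h$ along the levels $t=1,\dots,T$, where $L\ge1$ and $h\le1/10$. Every $\mathcal S$-sampler satisfies*
$$\begin{aligned}\mathcal G\lesssim{}&hL\,\mathcal C(p_{X_0})+\bar\alpha_T\big(\mathbb E|X_0|^2+d\big)\\&+\sum_{t=2}^T\mathbb E\Big[(1-\alpha_t)|(s_t-s_t^\star)(X_t)|^2+(1-\alpha_t)^2\|(H_t-H_t^\star)(X_t)\|_F^2\Big].\end{aligned}$$

Equally spaced $\ell_t$ in $[-L,L]$ satisfy Assumption 1 and have $h\asymp L/T$. A logarithmic $L$ makes the initialization term negligible. With exact coefficients, (3) then gives
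$$\mathsf{KL}(p_{X_1}\|p_{Y_1})\le\mathcal G=\widetilde O\Big(\frac{1+\log K+\mathsf{KL}(p_{X_0}\|q)}{T}\Big)$$
for every $K$-component GMM $q$ with covariances in $\mathcal S$. The misspecification is divided by $T$, so it creates no error floor.

Thus $\widetilde O(1+\mathcal C(p_{X_0}))$ steps suffice to reach gap one. By Theorem 1, reaching it requires
$$T\gtrsim\Big(\frac{\varepsilon}{\kappa^2}\inf_{\mathsf{TV}(\tilde p,\,p_{X_1})\le\varepsilon}\mathcal C(\tilde p)\Big)^{1/3}.$$

The next example shows that the exponent of $\kappa$ in Theorem 1 cannot be taken below one.

**Proposition 1.** *Let $d=2$ and let $\mathcal V$ contain the diagonal matrices. There is an absolute $c>0$ such that, for all large $\kappa$, some target and $\mathcal S$-sampler satisfy Assumption 1 with $T\asymp\log\kappa$ and $\mathcal G\lesssim(\log\kappa)/\kappa$, while $\mathcal C(\tilde p)\ge c$ whenever $\mathsf{TV}(\tilde p,p_{X_1})\le c$.*

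**Intuition for the converse.** Each step of (1) is the exact reverse step for some Gaussian target, chosen according to the current state. A small gap forces consecutive choices to nearly agree. Propagating this agreement from the first step to the last would lose a factor $\bar\alpha_T^{-2}$, which can be exponential in $T$.

Instead, we reveal a noisy copy of the current choice once per noise scale. The revealed parameters can nearly be recovered from the state one scale later. However, a linear Gaussian chain forgets most of its input over that interval. Both facts can hold only if the observations carry little information. Given the observations, the process is close to a linear Gaussian chain, so the observations serve as a mixture label.

**Comparisons to prior literature.** The closest structural result is Theorem 6 of Eldan, Lehec and Shenfeld (2020). It concerns identity covariances, has a factor $\sqrt d$, and does not bound the size of the mixture. Their Question 7 proposes low-entropy mixtures as a dimension-free description of measures with small log-Sobolev deficit, and it motivates (2). That deficit cannot govern our problem when $\kappa>1$: it has order $d$ for $\mathcal N(0,2I)$, whose reverse transitions (1) reproduces exactly with $\kappa=2$. We know of no earlier converse to mixture-based sampling guarantees.

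Theorem 3 treats the general covariances raised by Li, Cai and Wei, for samplers that learn their noise. Through Pinsker's inequality it gives a TV rate of $T^{-1/2}$, so it does not replace their $T^{-1}$ rate for isotropic mixtures.

## 4 Analysis

### 4.1 Preliminaries

**A change of time.** We use the Föllmer process $F_\tau=\tau X_0+\mathcal B_\tau$, $\tau\in[0,1]$, where $\mathcal B$ is an independent standard Brownian bridge (Föllmer, 1985; Lehec, 2013). Call its law $P$. It is Markov, and its bridges are Brownian bridges for every target.

Set $\tau_0=0$ and $\tau_j=\bar\alpha_{T+1-j}$. Abbreviate $F_j=F_{\tau_j}$ and $\delta_j=\tau_{j+1}-\tau_j$. Then $(F_j/\sqrt{\tau_j})_{j=1}^T$ has the law of $(X_T,\dots,X_1)$. Assumption 1 becomes
$$\omega_j:=\tau_j(1-\tau_j)/T\le\delta_j\le\tau_j/2,\qquad1\le j<T.$$

For $0<\tau<1$, let $e^{f_\tau}$ be the density of $F_\tau$ relative to $\mathcal N(0,\tau I)$. By Bayes' rule, the transition density from $(\tau,x)$ to $(\tau+\delta,y)$ is the Brownian one multiplied by $e^{f_{\tau+\delta}(y)-f_\tau(x)}$. By Tweedie's formulas, the increment has mean $\delta a_\tau^\star$ and covariance $\delta I+\delta^2A_\tau^\star$, where
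$$a_\tau^\star=\nabla f_\tau(F_\tau),\qquad A_\tau^\star=\nabla^2f_\tau(F_\tau).$$

**Gaussian models.** A *model* is a pair $\theta=(\mu,\Sigma)\in\mathbb R^d\times\mathcal S$. Write $Q^\theta,a_\tau^\theta,A_\tau^\theta$ for $P,a_\tau^\star,A_\tau^\star$ when the target is $\mathcal N(\mu,\Sigma)$. Under $Q^\theta$, the process is Brownian motion plus a constant drift drawn from $\mathcal N(\mu,\Sigma-I)$. The posterior of this drift is $\mathcal N(a_\tau^\theta,A_\tau^\theta)$. With $(a,A)=(a_\tau^\theta,A_\tau^\theta)$ and $\xi=F_{\tau+\delta}-F_\tau$, Gaussian conditioning gives
$$\begin{gathered}\xi\mid F_\tau\sim\mathcal N(\delta a,\delta I+\delta^2A),\qquad A_{\tau+\delta}^\theta=A(I+\delta A)^{-1},\\a_{\tau+\delta}^\theta=(I+\delta A)^{-1}(a+A\xi)=a+A_{\tau+\delta}^\theta(\xi-\delta a).\end{gathered}\tag{4}$$
The formulas for the coefficients hold along every path. For a second model $\theta'$ with $A'=A_\tau^{\theta'}$,
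$$A_{\tau+\delta}^\theta-A_{\tau+\delta}^{\theta'}=(I+\delta A)^{-1}(A-A')(I+\delta A')^{-1}.\tag{5}$$

The vector $a_\tau^\theta$ is affine in the state, with linear part $A_\tau^\theta$. At any fixed time and state, models correspond bijectively to pairs $(a,A)\in\mathbb R^d\times\mathcal V$ with
$$0\preceq A\preceq\lambda(\tau)I,\qquad\lambda(\tau)=\frac{\kappa-1}{1+\tau(\kappa-1)}\le\min\{\kappa,1/\tau\}.$$

Substitute $a=(x+s_t(x))/\sqrt{\bar\alpha_t}$ and $A=H_t(x)/\bar\alpha_t$ in (4), where $x$ is the state in (1). We find that an $\mathcal S$-sampler moves from $\tau_j$ to $\tau_{j+1}$ using a model $\theta_j=\theta_j(F_j)$. Its initialization corresponds to $\theta_0=(0,I)$. Call its trajectory law $Q$.

We compare models at the current state by
$$\mathsf d_{\tau,\delta}(\theta,\theta')^2=\delta|a_\tau^\theta-a_\tau^{\theta'}|^2+\delta^2\|A_\tau^\theta-A_\tau^{\theta'}\|_F^2,$$
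and allow $\star$ as an argument. The *jumps* of the sampler are
$$\Delta_j=\mathsf d_{\tau_j,\omega_j}(\theta_{j-1},\theta_j)\quad(1\le j<T),\qquad\Delta_T=0.$$

**Three Gaussian lemmas.** These are proved in Appendix A.

**Lemma 1.** *Let $R=\mathcal N(m,S)$ and $R'=\mathcal N(m',S')$ with $I\preceq S,S'\preceq\frac32I$. Let $\xi\sim\pi$, and put $k=\mathsf{KL}(\pi\|R)$, $k'=\mathsf{KL}(\pi\|R')$ and $\mathsf d^2=|m-m'|^2+\|S-S'\|_F^2$. Then:*

*(a) $k'\le2k+C\mathsf d^2$.*

*(b) $\mathsf d^2\lesssim k+k'$.*

*(c) $|\mathbb E\xi-m|^2\le3k$, and $\mathbb E|B(\xi-m)|^2\le3\|B\|_F^2+6\|B\|^2k$ for every matrix $B$.*

*(d) $\psi\big(|\mathbb E\xi-m|+\|\operatorname{Cov}\xi-S\|_F\big)\lesssim k$.*

*(e) $\mathbb E|S^{-1}(\xi-m)-S'^{-1}(\xi-m')|^2+\|S^{-1}-S'^{-1}\|_F^2\lesssim k+k'$. This part only requires $S,S'\succeq I$.*

Call $[\tau,\tau+\delta]$ *short* if $\delta\lambda(\tau)\le1/2$. On a short interval, Lemma 1 applies to increments divided by $\sqrt\delta$, with $\mathsf d=\mathsf d_{\tau,\delta}$. Every step with $j\ge1$ is short.

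**Lemma 2.** *Under $R$, let $V'=MV+c+N$, where $V,N$ are independent nondegenerate Gaussian vectors and $16\|M\operatorname{Cov}(V)M^\top\|I\preceq\operatorname{Cov}(N)$. Every joint law $\pi$ of $(V,V')$ satisfies*
$$\mathsf{KL}(\pi_{V'}\|R_{V'})\le\tfrac18\mathsf{KL}(\pi_V\|R_V)+2\,\mathbb E_\pi\mathsf{KL}(\pi_{V'|V}\|R_{V'|V}).$$

**Lemma 3.** *If $y,y'$ are independent with law $\mathcal N(m,vI)$ and $\phi\in C^2(\mathbb R^d)$, then*
$$\mathbb E\psi\big(\sqrt v|\nabla\phi(y)|+v\|\nabla^2\phi(y)\|_F\big)\lesssim\mathbb E\psi(|\phi(y)|)+\mathbb E\psi\big(v\|\nabla^2\phi(y)-\nabla^2\phi(y')\|_F\big).$$

### 4.2 Step 1: Bounding the jumps

Consecutive steps do not overlap, so their models cannot be compared directly. We compare them by resampling the bridge across their common endpoint.

**Lemma 4.** *Under $P$, $\sum_j\mathbb E\psi(\Delta_j)\lesssim\mathcal G$.*

*Proof.* Let $g_j=\mathbb E\,\mathsf{KL}(P_{F_{j+1}|F_j}\|Q_{F_{j+1}|F_j})$, so that $\sum_{j=0}^{T-1}g_j=\mathcal G$. Fix $1\le j<T$. Call a random variable $S\ge0$ *small* if $\mathbb E\psi(S)\lesssim g_{j-1}+g_j$. Constant multiples and sums of boundedly many small variables are small.

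Write $\tau=\tau_j$, $\omega=\omega_j$, $\tau'=\tau+\omega/2$, and $(x,y,z)=(F_{j-1},F_j,F_{\tau'})$. Assumption 1 gives $\delta_{j-1}\ge2\omega/3$. Hence, given $(x,z)$, the vector $y$ is Gaussian with covariance $vI$, where
$$v=(1/\delta_{j-1}+2/\omega)^{-1}\asymp\omega.$$
Let $y'$ be a conditionally independent copy of $y$.

For fixed $x$, let $\phi(y)=\log\big(P(y|x)/Q(y|x)\big)$. The transition formula gives
$$\nabla\phi(y)=a_\tau^\star-a_\tau^{\theta_{j-1}},\qquad\nabla^2\phi(y)=A_\tau^\star-A_\tau^{\theta_{j-1}}.\tag{6}$$
Since $g_{j-1}=\mathbb E[\phi+e^{-\phi}-1]\gtrsim\mathbb E\psi(|\phi|)$, the variable $|\phi(y)|$ is small. By Lemma 1(d) and $\omega\le\delta_j$, so is $\mathsf d_{\tau,\omega}(\star,\theta_j)$.

The laws $P$ and $Q^{\theta_j}$ have the same bridges. By the chain rule, their expected transition divergence from $\tau'$ to $\tau_{j+1}$ is therefore at most $g_j$. This interval has length at least $\omega/2$, so Lemma 1(d) shows that
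$$\omega\big\|A_{\tau'}^\star(z)-A_{\tau'}^{\theta_j(y)}\big\|_F$$
is small. The same holds with $y'$ in place of $y$, and the first matrix is common to both. By the triangle inequality and (5), $\omega\|A_\tau^{\theta_j(y)}-A_\tau^{\theta_j(y')}\|_F$ is small.

Using the smallness of $\mathsf d_{\tau,\omega}(\star,\theta_j)$ at both $y$ and $y'$, we deduce that $\omega\|\nabla^2\phi(y)-\nabla^2\phi(y')\|_F$ is small. Apply Lemma 3 conditionally on $(x,z)$. By (6), $\mathsf d_{\tau,\omega}(\star,\theta_{j-1})$ is small, and hence so is $\Delta_j$. Sum over $j$. ∎

### 4.3 Step 2: Extrapolating a model

We will need to condition away large jumps. In Steps 2 and 3, therefore, $\tilde P$ is an arbitrary law of $(F_1,\dots,F_T)$ with finite second moments, not necessarily Markov. All expectations in these two steps refer to it.

Let $\mathcal F_j$ be generated by $F_1,\dots,F_j$ and by auxiliary randomness independent of the whole trajectory. Define
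$$g_j=\mathbb E\,\mathsf{KL}\big(\tilde P_{F_{j+1}|\mathcal F_j}\|Q_{F_{j+1}|F_j}\big),\qquad\mathcal E_{p,q}=T^3\sum_{j=p}^{q-1}\big(g_j+\mathbb E\Delta_{j+1}^2\big).$$
Assume that the total
$$\mathcal E:=\mathcal E_{0,T}=T^3\Big(\mathsf{KL}(\tilde P\|Q)+\sum_j\mathbb E\Delta_j^2\Big)$$
is finite. For an $\mathcal F_p$-measurable model $\theta$, its distance from the sampler and its prediction loss are
$$D_j(\theta)=\mathbb E\,\mathsf d_{\tau_j,\tau_j}(\theta,\theta_j)^2,\qquad\mathcal L_{p,q}(\theta)=\sum_{j=p}^{q-1}\mathbb E\,\mathsf{KL}\big(\tilde P_{F_{j+1}|\mathcal F_j}\|Q_{F_{j+1}|F_j}^\theta\big).$$
If $\theta$ is a function of an $\mathcal F_p$-measurable variable $U$, then the chain rule, data processing and convexity give
$$\mathbb E\,\mathsf{KL}\big(\tilde P_{F_q|F_p,U}\|Q_{F_q|F_p}^\theta\big)\le\mathcal L_{p,q}(\theta).\tag{7}$$

**Lemma 5.** *Let $1\le p<q\le T$ and let $\theta$ be $\mathcal F_p$-measurable. Then*
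$$\mathcal L_{p,q}(\theta)\lesssim(\tau_q/\tau_p)^2\big(D_p(\theta)+\mathcal E_{p,q}\big).$$
*If $q<T$ and $\tau_q\le1/2$, the same bound holds for $D_q(\theta)$.*

*Proof.* Put $e_j=a_{\tau_j}^{\theta_j}-a_{\tau_j}^\theta$. Let $\nu_j,\rho_j,\bar\Delta_j$ be the $L^2$ norms of $|e_j|$, $\|A_{\tau_j}^{\theta_j}-A_{\tau_j}^\theta\|_F$ and $\Delta_j$, respectively. By (5),
$$\rho_j\le\sum_{i=p}^jx_i,\qquad x_p=\rho_p,\quad x_i=\bar\Delta_i/\omega_i\ \ (i>p).\tag{8}$$

Set $\zeta_j=F_{j+1}-F_j-\delta_ja_{\tau_j}^{\theta_j}$ and $B_j=A_{\tau_{j+1}}^{\theta_j}-A_{\tau_{j+1}}^\theta$. By (4),
$$e_{j+1}=(I+\delta_jA_{\tau_j}^\theta)^{-1}e_j+B_j\zeta_j+\big(a_{\tau_{j+1}}^{\theta_{j+1}}-a_{\tau_{j+1}}^{\theta_j}\big).$$
The matrix $B_j$ is $\mathcal F_j$-measurable, with $\|B_j\|\le1/\tau_j$ and $\mathbb E\|B_j\|_F^2\le\rho_j^2$. Lemma 1(c) gives
$$\mathbb E\big|\mathbb E[B_j\zeta_j|\mathcal F_j]\big|^2\lesssim g_j/\tau_j,\qquad\mathbb E|B_j\zeta_j|^2\lesssim\delta_j\rho_j^2+g_j/\tau_j.$$
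Unroll the recursion. Its multipliers are $\mathcal F_p$-measurable contractions, so the conditionally centered parts of the $B_j\zeta_j$ contribute orthogonal terms. Thus
$$\nu_j\lesssim\sum_{i=p}^jy_i+\Big(\sum_{i=p}^{j-1}\delta_i\rho_i^2\Big)^{1/2},\qquad y_p=\nu_p,\quad y_i=\frac{\bar\Delta_i}{\sqrt{\omega_i}}+\sqrt{\frac{g_{i-1}}{\tau_p}}\ \ (i>p).\tag{9}$$

Let $u=\tau_q$ and $r_i=u-\tau_i$. Minkowski's inequality and (8) give $\sum_{j=p}^{q-1}\delta_jr_j\rho_j^2\le(\sum_{i=p}^{q-1}r_ix_i)^2$. Using Lemma 1(a), $\delta_j\le r_j$, and Minkowski's inequality in (9), we obtain
$$\mathcal L_{p,q}(\theta)\lesssim\sum_{j=p}^{q-1}\big(g_j+\delta_j\nu_j^2+\delta_j^2\rho_j^2\big)\lesssim\sum_{j=p}^{q-1}g_j+\Big(\sum_{i=p}^{q-1}(r_ix_i+\sqrt{r_i}\,y_i)\Big)^2.$$
For $q<T$, (8) and (9) also give
$$D_q(\theta)=u\nu_q^2+u^2\rho_q^2\lesssim\Big(\sum_{i=p}^q(ux_i+\sqrt u\,y_i)\Big)^2.$$
We have $r_i\le u(1-\tau_i)$, so $r_i/\omega_i\le Tu/\tau_p$. If $u\le1/2$, we also have $u/\omega_i\le2Tu/\tau_p$. In either case, the sum being squared is at most
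$$C\frac u{\tau_p}\Big(\sqrt{D_p(\theta)}+T\sum_{i=p+1}^q(\bar\Delta_i+\sqrt{g_{i-1}})\Big).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.4 Step 3: Constructing the mixture label

**Lemma 6.** *The law $\tilde p$ of $F_T/\sqrt{\tau_T}$ under $\tilde P$ satisfies $\mathcal C(\tilde p)\lesssim\kappa^2\mathcal E$.*

*Proof.* We use two standard facts about an observation $O=S+\sigma Z$, where $S$ is square-integrable and $Z$ is standard Gaussian and independent of $(S,V)$. For every function $g$,
$$\mathbb E\big|S-\mathbb E[S|V,O]\big|^2\le2\sigma^2\,\mathsf I(S;O|V)\le\mathbb E|S-g(V)|^2.\tag{10}$$
The first inequality holds because mutual information is half the integral, over the signal-to-noise ratio, of the nonincreasing minimum mean-square error (Guo et al., 2005). The second follows by comparing the conditional law of $O$ with $\mathcal N(g(V),\sigma^2I)$.

**Checkpoints.** Set $p_0=1$. Let $p_{k+1}$ be the first index with $\tau_{p_{k+1}}\ge64\tau_{p_k}$. Continue as long as this index exists, is below $T$, and has $\tau_{p_{k+1}}\le1/(2\kappa)$. This produces $p_0,\dots,p_m$, possibly with $m=0$.

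Write $u_k=\tau_{p_k}$, $V_k=F_{p_k}$ and $\epsilon_k=\mathcal E_{p_k,p_{k+1}}$. Each interval $[u_k,u_{k+1}]$ is short, and
$$64\le u_{k+1}/u_k\le96,\qquad\tau_T/u_m\le192\kappa.$$

**Observations.** Let $\sigma\in(0,1)$ be a constant to be chosen. Until it is chosen, no implied constant depends on it. Start with trivial $U_{-1}$ and $\hat\theta_{-1}=\theta_0$. For $k=0,\dots,m-1$, let $(a,A)$ be the coefficients of $\theta_{p_k}$ at $(u_k,V_k)$. They are functions of $V_k$. Define
$$\begin{aligned}O_k'&=u_kA+\sigma^2Z_k',&\hat A&=\mathbb E[A\mid U_{k-1},O_k'],&c&=a-\hat AV_k,\\O_k''&=\sqrt{u_k}\,c+\sigma Z_k'',&U_k&=(U_{k-1},O_k',O_k''),&\hat c&=\mathbb E[c\mid U_k].\end{aligned}$$
Here $Z_k'$ and $Z_k''$ are fresh standard Gaussians in $(\mathcal V,\|\cdot\|_F)$ and $\mathbb R^d$. Forming the intercept $c$ with $\hat A$ keeps the matrix error from being multiplied by $|V_k|$.

By convexity, $\hat A$ is an admissible coefficient. Let $\tilde\theta_k$ and $\hat\theta_k$ be the models whose drifts at time $u_k$ are $x\mapsto c+\hat Ax$ and $x\mapsto\hat c+\hat Ax$. The model $\hat\theta_k$ is a function of $U_k$.

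Put $O_k=(O_k',O_k'')$ and $i_k=\mathsf I(V_k;O_k|U_{k-1})$. This is finite by (10), since $A$ is bounded and $a$ is square-integrable by Lemma 1(c). The chain rule and the first inequality in (10) give
$$D_{p_k}(\tilde\theta_k)\le2\sigma^4i_k,\qquad D_{p_k}(\hat\theta_k)\le4\sigma^2i_k.\tag{11}$$
Write $D_k^-=D_{p_k}(\hat\theta_{k-1})$. Then $D_0^-\le4T^2\mathbb E\Delta_1^2\lesssim\mathcal E$, and Lemma 5 yields
$$D_{k+1}^-+\mathcal L_{p_k,p_{k+1}}(\hat\theta_k)\lesssim\sigma^2i_k+\epsilon_k,\qquad\mathcal L_{p_k,p_{k+1}}(\hat\theta_{k-1})\lesssim D_k^-+\epsilon_k.\tag{12}$$

**Reference Gaussians.** Let $G_0=\mathcal N(0,u_0I)$. Obtain $G_{k+1}$ from $G_k$ by applying the transition of $\hat\theta_k$ from $u_k$ to $u_{k+1}$. Then $G_k$ is a Gaussian law determined by $U_{k-1}$.

A model transition from $u$ to $u'=u+\delta$ sends a covariance $S$ to $MSM+\delta M$, where $M\in\mathcal V$ and $I\preceq M\preceq(1+\delta\lambda(u))I$. Substituting these bounds shows that the property
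$$S\in\mathcal V,\qquad uI\preceq S\preceq u\big(1+u(\kappa-1)\big)I\tag{13}$$
passes from $u$ to $u'$. In particular, every $G_k$ has it. Between checkpoints, $\|MSM\|\le\frac{27}8u_k$ and $\delta M\succeq63u_kI$, so Lemma 2 applies.

Let $b_k=\mathbb E\,\mathsf{KL}(\tilde P_{V_k|U_{k-1}}\|G_k)$. Then $b_0=g_0$, and
$$\mathbb E\,\mathsf{KL}(\tilde P_{V_k|U_k}\|G_k)=b_k+i_k.$$
Apply Lemma 2 conditionally on $U_k$, with reference input $G_k$ and the transition of $\hat\theta_k$. By (7) and (12),
$$b_{k+1}\le\tfrac18(b_k+i_k)+C(\sigma^2i_k+\epsilon_k).\tag{14}$$
Apply it again with the transition of $\hat\theta_{k-1}$. The reference output now depends only on $U_{k-1}$, so the expected divergence from it bounds the conditional mutual information:
$$\mathsf I(V_{k+1};O_k|U_{k-1})\le\tfrac18(b_k+i_k)+C(D_k^-+\epsilon_k).\tag{15}$$

**Recovering the signals from the next state.** Put $\delta=u_{k+1}-u_k$ and $\theta^+=\theta_{p_{k+1}}$, which is a function of $V_{k+1}$. By (5), and Lemma 5 applied to $\theta_{p_k}$,
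$$u_k^2\,\mathbb E\big\|A-A_{u_k}^{\theta^+}\big\|_F^2\lesssim D_{p_{k+1}}(\theta_{p_k})\lesssim\epsilon_k.$$
By (4),
$$c=(I+\delta\hat A)\,a_{u_{k+1}}^{\tilde\theta_k}-\hat AV_{k+1}.$$
Replace $\tilde\theta_k$ here by $\theta^+$ to obtain a function $c^+$ of $(V_{k+1},U_{k-1},O_k')$. Lemma 5 and (11) give
$$u_k\,\mathbb E|c-c^+|^2\lesssim D_{p_{k+1}}(\tilde\theta_k)\lesssim\sigma^4i_k+\epsilon_k.$$
Apply the second inequality in (10) to $O_k'$ and then to $O_k''$. This gives
$$\mathsf I(V_k;O_k|U_{k-1},V_{k+1})\lesssim\sigma^2i_k+\sigma^{-4}\epsilon_k.\tag{16}$$
By the chain rule, $i_k$ is at most the sum of the left sides of (15) and (16). Hence
$$i_k\le\tfrac18(b_k+i_k)+C\big(D_k^-+\sigma^2i_k+\sigma^{-4}\epsilon_k\big).\tag{17}$$

**Summing over scales.** Set $J=\sum_{k=0}^mb_k+\sum_{k=0}^{m-1}i_k$, which is finite by (14). Sum (14) and (17), and use (12) to bound $\sum_kD_k^-$. We obtain
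$$J\le\big(\tfrac14+C\sigma^2\big)J+C\sigma^{-4}\mathcal E.$$
Taking $\sigma$ to be a small absolute constant gives $J\lesssim\mathcal E$, and then $D_m^-\lesssim\mathcal E$.

Take $U=U_{m-1}$. Each $O_k$ is independent of $F_T$ given $(V_k,U_{k-1})$, so
$$\mathsf I(F_T;U)\le\sum_ki_k\lesssim\mathcal E.$$
Let $G$ be the image of $G_m$ under the transition of $\hat\theta_{m-1}$ from $u_m$ to $\tau_T$. By the chain rule, (7) and Lemma 5,
$$\mathbb E\,\mathsf{KL}(\tilde P_{F_T|U}\|G)\le b_m+\mathcal L_{p_m,T}(\hat\theta_{m-1})\lesssim\kappa^2\mathcal E.$$
The Gaussian $G$ is determined by $U$. By (13), its covariance divided by $\tau_T$ belongs to $\mathcal S$. ∎

### 4.5 Step 4: Completing the converse theorems

**Proof of Theorem 1.** Assume $\mathcal G<\infty$. Let $M=1+C_0\mathcal G/\varepsilon$ and $\Omega=\{\max_j\Delta_j\le M\}$. By Lemma 4,
$$\beta:=P(\Omega^c)\lesssim\mathcal G/M.$$
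For large $C_0$, this gives both $\beta\le\varepsilon$ and $\beta\lesssim\mathcal G$. Take $\tilde P=P(\cdot\mid\Omega)$. Then $\tilde P\le2P$ and $\mathsf{TV}(\tilde P,P)\le\varepsilon$. Since $\Delta_j^2\lesssim M\psi(\Delta_j)$ on $\Omega$,
$$\sum_j\mathbb E_{\tilde P}\Delta_j^2\lesssim M\mathcal G.$$

Put $\Phi=\log(dP/dQ)$. The variable $\Phi+e^{-\Phi}-1$ is nonnegative, has $P$-mean at most $\mathcal G$, and is at least $-\Phi-1$. Therefore
$$(1-\beta)\mathsf{KL}(\tilde P\|Q)=\mathcal G-\mathbb E_P[\Phi\mathbf 1_{\Omega^c}]-(1-\beta)\log(1-\beta)\le2\mathcal G+2\beta.$$
Thus $\mathcal E\lesssim T^3M\mathcal G$, and Lemma 6 proves the theorem. ∎

**Proof of Theorem 2.** Fill in the missing levels of both samplers with Brownian bridges, obtaining laws $Q'$ and $Q''$ on the full grid. This preserves their KL and TV errors relative to $P$.

For $1\le j<T$, exactly one sampler chooses a model at $\tau_j$. Call it $\theta_j(F_j)$, and let $Q$ be the sampler that uses all these models. On step $j$, one of $Q',Q''$ uses $\theta_j$ and the other uses $\theta_{j-1}$. The chain rule and Lemma 1(b) give, for every $\tilde P$,
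$$\mathsf{KL}(\tilde P\|Q)+\sum_j\mathbb E_{\tilde P}\Delta_j^2\lesssim\mathsf{KL}(\tilde P\|Q')+\mathsf{KL}(\tilde P\|Q'').$$
For (a), apply Lemma 6 with $\tilde P=P$. For (b), normalize the measure $\min\{P,Q',Q''\}$, whose mass is at least $1-2\varepsilon$. The resulting $\tilde P$ satisfies $\tilde P\le2P$ and $\mathsf{TV}(\tilde P,P)\le2\varepsilon$. Both divergences on the right are at most $-\log(1-2\varepsilon)$, so Lemma 6 applies again. ∎

### 4.6 Proof of Theorem 3

Fix $U$ and $\theta=\theta_U$ in (2) for $X_0$, jointly independent of the bridge $\mathcal B$. Denote the two terms of (2) by $\iota$ and $b$.

**One interval.** Fix $0<\tau<u<1$ with $u\le3\tau/2$. Draw $U'$ from the posterior of $U$ given $F_\tau$, using fresh randomness, and put $\theta'=\theta_{U'}$. Then
$$\mathbb E\,\mathsf{KL}\big(P_{F_\tau|U,U'}\|Q_{F_\tau}^\theta\big)\le b+\mathsf I(F_\tau;U'|U)\le b+\iota.$$
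By symmetry, the same holds with $\theta'$.

Under $Q^\theta$, the vector $x=F_\tau/\sqrt\tau$ has covariance at least $I$, precision $I-\tau A_\tau^\theta$ and score $-x+\sqrt\tau a_\tau^\theta$. Lemma 1(e) therefore gives $\mathbb E\,\mathsf d_{\tau,\tau}(\theta,\theta')^2\lesssim\iota+b$. Also, $\mathbb E\,\mathsf{KL}(P_{F_u|F_\tau,U}\|Q_{F_u|F_\tau}^\theta)\le b$ by data processing and the chain rule. Lemma 1(a) and convexity now yield
$$\mathcal L:=\mathbb E\,\mathsf{KL}\big(P_{F_u|F_\tau}\|Q_{F_u|F_\tau}^{\theta'}\big)\lesssim\iota+b.\tag{18}$$

**Subdividing the interval.** Let $g_j^{\rm opt}$ be the expected divergence on step $j$ when the best model is chosen at each state. The processes $P$ and $Q^{\theta'}$ have drifts $a^\star$ and $a^{\theta'}$ and the same bridges. Girsanov's theorem gives
$$\mathcal L=\frac12\int_\tau^u\mathbb E|a_r^\star-a_r^{\theta'}|^2\,dr.\tag{19}$$
Put $(a,A)=(a_\tau^{\theta'},A_\tau^{\theta'})$. By (4),
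$$N_r:=\big(I+(r-\tau)A\big)(a_r^\star-a_r^{\theta'})=a_r^\star-a+A\big[(r-\tau)a_r^\star-(F_r-F_\tau)\big].$$
The identity $\mathbb E[F_{r'}-F_r|F_r]=(r'-r)a_r^\star$, valid for $r<r'\le1$, shows that $a^\star$ and $N$ are martingales.

Fix $\tau'\in(\tau,u)$. On a step contained in $[\tau,\tau']$, use the model with coefficients $(a_{\tau_j}^\star,A_{\tau_j}^{\theta'})$. By (4), its drift error is $(I+(r-\tau)A)^{-1}(N_r-N_{\tau_j})$. Applying (19) to each such step and using orthogonality of martingale increments,
$$\sum_{[\tau_j,\tau_{j+1}]\subset[\tau,\tau']}g_j^{\rm opt}\le\frac{\max\delta_j}2\,\mathbb E|N_{\tau'}|^2\le\frac94\,\frac{\max\delta_j}{u-\tau'}\,\mathcal L.\tag{20}$$
The maximum is over the steps in the sum. The last inequality uses (19) on $[\tau',u]$.

Choose $\tau,\tau',u$ with log-odds $n/10$, $(n+2)/10$ and $(n+3)/10$, for $n\in\mathbb Z$. Then $u\le3\tau/2$, and the ratio in (20) is $O(h)$. Every step with $j\ge1$ lies in one of $O(L)$ such intervals $[\tau,\tau']$. Combining (18) with (20) and optimizing over $U$ gives
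$$\sum_{j\ge1}g_j^{\rm opt}\lesssim hL\,\mathcal C(p_{X_0}).$$

**Identifying the best model.** The best mean is the true one. The best matrix minimizes
$$-\log\det\Lambda+\operatorname{tr}\big(\Lambda(I+\delta A^\star)\big),\qquad\Lambda=(I+\delta A)^{-1}\in\mathcal V.$$
We may replace $A^\star$ by its projection onto $\mathcal V$. Hadamard's determinant inequality, in an eigenbasis of that projection, reduces the problem to scalar minimizations. Their solutions clip the eigenvalues to $[0,\lambda(\tau_j)]$. Thus $(s_t^\star,H_t^\star)$ attains $g_j^{\rm opt}$.

Lemma 1(a) accounts for replacing these coefficients by $(s_t,H_t)$. Finally, convexity gives $\mathsf{KL}(p_{X_T}\|\mathcal N(0,I))\le\bar\alpha_T(\mathbb E|X_0|^2+d)$. ∎

## 5 Discussion

Each covariance parametrization of DDPM corresponds to a family of mixtures. Fixed noise corresponds to identity-covariance components, learned diagonal noise to diagonal components, and learned full noise to general well-conditioned components. In every case, the number of steps needed for a bounded variational gap is polynomially related to the mixture complexity, up to conditioning, logarithms, early stopping and a small change in TV.

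Several questions remain open. We do not claim that the exponent of $T$ is sharp, and the best exponent of $\kappa$ lies between one and two. Our TV converse uses two interlaced samplers, and we do not know whether one suffices. Finally, the converse concerns trajectories. Errors made at high noise can be forgotten later, and our results do not characterize the targets on which only the final output is accurate.

## A Proofs of technical results

### A.1 Proof of Lemma 1

Let $r,r'$ be the densities of $R,R'$.

(a) The entropy inequality $\mathbb E_\pi f\le\mathsf{KL}(\pi\|R)+\log\mathbb E_Re^f$ gives $k'\le2k+\log\int r^2/r'$. With $E=S'^{-1/2}SS'^{-1/2}-I$, Gaussian integration gives
$$\log\int\frac{r^2}{r'}=(m-m')^\top(2S'-S)^{-1}(m-m')-\tfrac12\log\det(I-E^2).$$
This is $O(\mathsf d^2)$, since $2S'-S\succeq I/2$ and $\|E\|\le1/2$.

(c) Talagrand's (1996) inequality $W_2^2(\pi,R)\le2\|S\|k$ provides $\xi'\sim R$ with $\mathbb E|\xi-\xi'|^2\le3k$. Both claims follow.

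(d) Replacing $\pi$ by the Gaussian with the same first two moments cannot increase $k$. If $\nu_i$ are the eigenvalues of $S^{-1/2}(\operatorname{Cov}\xi-S)S^{-1/2}$, then
$$k\ge\tfrac13|\mathbb E\xi-m|^2+\tfrac12\sum_i\big(\nu_i-\log(1+\nu_i)\big).$$
The sum is at least a constant times $\sum_i\nu_i^2/(1+|\nu|)\asymp\psi(|\nu|)$.

(b), (e) Let $\bar R=\mathcal N(\bar m,\Lambda^{-1})$ have density proportional to $\sqrt{rr'}$. Then $\Lambda=(S^{-1}+S'^{-1})/2\preceq I$. Put $E=\frac12\Lambda^{-1/2}(S^{-1}-S'^{-1})\Lambda^{-1/2}$, so $\|E\|<1$. Computing the normalizing constant gives
$$k+k'=2\mathsf{KL}(\pi\|\bar R)-\tfrac12\log\det(I-E^2)+\tfrac12|S^{-1/2}(\bar m-m)|^2+\tfrac12|S'^{-1/2}(\bar m-m')|^2.$$
The determinant term is at least $\frac12\|E\|_F^2\ge\frac18\|S^{-1}-S'^{-1}\|_F^2$. With $S,S'\preceq\frac32I$, this proves (b).

For (e), the last two terms control the score difference at $\bar m$. Its change from $\bar m$ to $\xi$ has norm at most $2|E\Lambda^{1/2}(\xi-\bar m)|$. By (c), applied to $\Lambda^{1/2}(\xi-\bar m)$, this has second moment $O(\|E\|_F^2+\mathsf{KL}(\pi\|\bar R))$. ∎

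### A.2 Proof of Lemma 2

This is the usual entropic form of hypercontractivity (see Carlen and Cordero-Erausquin, 2009). The squared canonical correlations of $V,V'$ are at most $1/16$. Nelson's (1973) inequality states that $\mathbb E_R[f(V)g(V')]\le\|f\|_p\|g\|_q$ whenever $p,q>1$ and $(p-1)(q-1)\ge1/16$.

We may assume that the right side of the lemma is finite. Take $p=17/16$, $q=2$, $f=(d\pi_V/dR_V)^{1/p}$ and $g=(d\pi_{V'}/dR_{V'})^{1/2}$. The entropy inequality gives
$$\tfrac{16}{17}\mathsf{KL}(\pi_V\|R_V)+\tfrac12\mathsf{KL}(\pi_{V'}\|R_{V'})\le\mathsf{KL}(\pi\|R).$$
Expand the right side by the chain rule and rearrange. ∎

### A.3 Proof of Lemma 3

Rescale so that $m=0$ and $v=1$. Denote the right side by $\mathcal R$, and assume it is finite. Pisier's (1986, Theorem 2.2) inequality states that, for convex $\Psi$ and vector-valued $g\in C^1$,
$$\mathbb E\Psi\big(g(y)-g(y')\big)\le\mathbb E\Psi\big(\tfrac\pi2\nabla g(y)y'\big).$$
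Jensen's inequality and the concavity of $\psi(\sqrt{\cdot})$ then give
$$\mathbb E\psi(|g-\mathbb Eg|)\lesssim\mathbb E\psi(\|\nabla g\|_F).\tag{21}$$

Put $B=\mathbb E\nabla^2\phi$, $b=\mathbb E\nabla\phi$ and $q(y)=b^\top y+\frac12(y^\top By-\operatorname{tr}B)$. Jensen's inequality, followed by two applications of (21), gives
$$\mathbb E\psi(\|\nabla^2\phi-B\|_F)+\mathbb E\psi(|\nabla\phi-\nabla q|)+\mathbb E\psi(|\phi-\mathbb E\phi-q|)\lesssim\mathcal R.$$
In particular, $\mathbb E\psi(|q|)\lesssim\mathcal R$.

Hypercontractivity gives $\|q\|_4\le3\|q\|_2$, and Hölder's inequality then gives $\|q\|_2\le9\|q\|_1$. Hence $\psi(\|q\|_2)\lesssim\mathcal R$. Finally,
$$\|B\|_F^2\le\mathbb E|\nabla q|^2=|b|^2+\|B\|_F^2\le2\|q\|_2^2,$$
so $\psi(\|B\|_F)+\mathbb E\psi(|\nabla q|)\lesssim\mathcal R$. The triangle inequality completes the proof. ∎

### A.4 Proof of Corollary 1

By Theorem 1, choose $X\sim\tilde p$ and a random model $U$ whose two terms $\iota,b$ in (2) are $O(\kappa^2T^3/\varepsilon)$. The strong functional representation lemma (Li and El Gamal, 2018) realizes $U$ as a function of $(X,W)$, where $W$ is independent of $X$ and, in bits,
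$$\mathsf{Ent}(U|W)\le\iota+\log_2(1+\iota)+4.$$
Moreover,
$$\mathbb E\,\mathsf{KL}\big(p_{X|U,W}\|\mathcal N(\mu_U,\Sigma_U)\big)=b+\mathsf I(X;W|U)\le b+\mathsf{Ent}(U|W).$$
Fixing a suitable value of $W$ gives a countable decomposition $\tilde p=\sum_k\pi_kp_k$ with
$$\mathsf{Ent}(\pi)+\sum_k\pi_k\mathsf{KL}\big(p_k\|\mathcal N(\mu_k,\Sigma_k)\big)\le B,\qquad B\asymp\kappa^2T^3/\varepsilon.$$
Discard the labels with $\pi_k<e^{-B/\varepsilon}$. Their total weight is at most $\varepsilon$ by Markov's inequality, and at most $e^{B/\varepsilon}$ labels remain. Renormalize to obtain $p'$ and $q$. Convexity gives $\mathsf{KL}(p'\|q)\le2B$. ∎

### A.5 Proof of Proposition 1

Let $X_0=(\sqrt{\kappa-1}\,G+Z_1,\ \sin G+Z_2)$, with $G,Z_1,Z_2$ independent standard Gaussians. Then $F$ is Brownian motion with drift $(\sqrt{\kappa-1}\,G,\sin G)$. Take $\alpha_1=1$, $\alpha_t=2/3$ for $t\ge2$, and $T\asymp\log\kappa$ with $\tau_1\le\kappa^{-2}$.

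In the first coordinate, use the exact Gaussian transitions. Their initialization costs $O(\tau_1^2\kappa^2)$. Let $\hat G_j$ be the posterior mean of $G$ given the first coordinate of $F_j$. In the second coordinate, use increments $\mathcal N(\delta_j\sin\hat G_j,\delta_j)$. Conditioning on $G$ and using convexity,
$$\mathcal G\lesssim\kappa^{-2}+\sum_{j=0}^{T-1}\delta_j\mathbb E(G-\hat G_j)^2=\kappa^{-2}+\sum_{j=0}^{T-1}\frac{\delta_j}{1+\tau_j(\kappa-1)}\lesssim\frac{\log\kappa}\kappa.$$

After its first coordinate is divided by $\sqrt\kappa$, the target converges weakly to the non-Gaussian law of $(G,\sin G+Z_2)$. Weak limits of Gaussians are Gaussian. Hence the target's TV distance from all Gaussians is bounded below by an absolute constant for large $\kappa$. On the other hand, Pinsker's inequality applied to both terms of (2) shows that the TV distance from any $\tilde p$ to the Gaussian family is at most $\sqrt{\mathcal C(\tilde p)}$. The triangle inequality proves the claim. ∎
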